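\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short proof of the multiplier rules for Dini-derivatives]
{A short proof of the multiplier rules for Dini-derivatives in a topological vector space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bachir and Lyu on the conditions of John and of
Karush-Kuhn-Tucker for the modified lower Dini-derivative. The multipliers are the limits of the
terms of a sum of exponentials along a minimizing sequence. The argument uses no convexity, no
separation theorem and no theorem of the alternative, and it shows that the semicontinuity
assumption of the original statement is superfluous. We also derive the rule for problems with an
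equality constraint in a Banach space, without assuming that the kernel of its differential is
complemented.
\end{abstract}
\maketitle

{\bf 2020 Mathematics Subject Classification:} 90C46, 90C48, 49J52.

\section{Introduction}\label{S1}

This note is concerned with first-order necessary conditions for nonsmooth problems with finitely
many inequality constraints. Throughout, $\Omega$ is an open subset of a real topological vector
space $E$. For $f:\Omega\to\R$, $x\in\Omega$ and $u\in E$, the lower Dini-derivative and the
modified lower Dini-derivative are
\begin{align*}
D^-f(x)(u)&=\liminf_{t\to0^+}\frac{f(x+tu)-f(x)}{t},\\
D^-_Mf(x)(u)&=\inf_{w\in E}\{D^-f(x)(u+w)-D^-f(x)(w)\}.
\end{align*}
As in \cite{BL1}, $f$ is called $D^-_M$-differentiable at $x$ when both take only finite values
on $E$. Given $f_0,\dots,f_m:\Omega\to\R$, the problem under study is
\[
(\mathcal P)\quad
\left\{\begin{array}{l}
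\max f_0(x)\\
x\in\Omega\\
f_i(x)\ge0\quad(1\le i\le m).
\end{array}\right.
\]
Our main purpose is a simple proof of the following theorem of M.~Bachir and R.~Lyu
\cite[Theorem 1]{BL1}.

\begin{theorem}\label{main}
Suppose that $\hat x$ solves $(\mathcal P)$ and that $f_0,\dots,f_m$ are $D^-_M$-differentiable at
$\hat x$. Then one can find $\lambda^0,\dots,\lambda^m\ge0$ with
\begin{itemize}
\item[(i)] $(\lambda^0,\dots,\lambda^m)\ne(0,\dots,0)$;
\item[(ii)] $\lambda^if_i(\hat x)=0$ for $1\le i\le m$;
\item[(iii)] $\sum_{i=0}^m\lambda^iD^-_Mf_i(\hat x)(u)\le0$ for every $u\in E$.
\end{itemize}
The choice $\lambda^0=1$ is possible as soon as some $v\in E$ satisfies
$D^-_Mf_i(\hat x)(v)>0$ for every $i\ge1$ such that $f_i(\hat x)=0$.
\end{theorem}

The statement in \cite{BL1} contains a further assumption of lower semicontinuity at $\hat x$. It
is printed for the constraints with $f_i(\hat x)<0$ and used for those with $f_i(\hat x)>0$. We do
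not need it under either reading.

For Gateaux-differentiable functions, the rule was obtained by J.~Blot \cite{Bl} in $\R^n$ and by
H.~Yilmaz \cite{Yi} in normed spaces. A related rule for Lipschitz functions and the Michel-Penot
subdifferential is due to A.~D.~Ioffe \cite{Io}. The proof in \cite{BL1} combines the
superlinearity of $D^-_Mf_i(\hat x)$, four lemmas and a generalized Farkas lemma. Yilmaz uses
instead a supporting hyperplane. In a later paper \cite{BL2}, Bachir and Lyu treat sequences of
Lipschitz functions with sublinear upper Dini-derivatives, by extending the alternative theorem of
Fan, Glicksberg and Hoffman \cite{FGH}, again through separation. Either of these two methods can
be adapted to Theorem~\ref{main}, and this gives the shortest argument that we know how to draw
from the literature. One first notes that no direction increases, to first order, the objective
and all the active constraints. One then proves that the modified derivatives are superlinear,
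builds from them a convex set in a finite-dimensional space, invokes a separation theorem, and
checks the signs of the coefficients of the hyperplane.

We keep the first of these steps (Lemma~\ref{direction}). All the others, the separation theorem
included, are replaced by one computation (Lemma~\ref{exp}): if $(w_n)$ is a minimizing sequence of
\[
w\longmapsto\sum_i e^{-D^-f_i(\hat x)(w)},
\]
the sum being taken over the objective and the active constraints, then along a subsequence the
terms of this sum converge to multipliers. The only theorem used is that a bounded sequence of real
numbers has a convergent subsequence.

Sums of exponentials are a known tool for linear systems. Borwein and Lewis
\cite[Section 2.2]{BoL}, who credit the approach to J.-B.~Hiriart-Urruty, prove Gordan's theorem by
applying a variational principle to $\log\sum_i\exp\langle a_i,\cdot\rangle$ on a Euclidean space,
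in order to find points where its gradient is small. See also D.~J.~Newman \cite{Ne} for an earlier
argument in this spirit. We borrow the function from that proof. Obtaining multipliers as limits is
also classical, as in the penalty method of E.~J.~McShane \cite{Mc}. In our setting there is neither
a norm nor a gradient, and the point of this note is that neither is needed: the exponential turns
the very definition of $D^-_M$ into a multiplicative inequality, which passes to the limit along a
minimizing sequence.

The same lemma applies to problems with an additional constraint $h(x)=0$ in a Banach space.
Together with standard tools of functional analysis, it gives the second result of \cite{BL1} with
one assumption fewer (Theorem~\ref{second}).

The plan is the following. Section~\ref{S2} fixes the notation and records the one property of
$D^-_M$ that Theorem~\ref{main} requires. Section~\ref{S3} contains the two lemmas and the proof of
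Theorem~\ref{main}. Section~\ref{S4}, on which that proof does not depend, treats the equality
constraint.

\section{Dini-derivatives: notations and a basic inequality}\label{S2}

Let $\hat x\in\Omega$ and let $f_0,\dots,f_m$ be $D^-_M$-differentiable at $\hat x$. We write
\[
d_i=D^-f_i(\hat x),\qquad p_i=D^-_Mf_i(\hat x),\qquad
I=\{0\}\cup\{i\ge1: f_i(\hat x)=0\}.
\]
A change of variable in the lower limit shows that $d_i(tw)=td_i(w)$ for $t>0$. Hence
$d_i(w+tu)-d_i(w)=t\,[d_i(u+w/t)-d_i(w/t)]$, and the definition of $p_i$ gives
\begin{equation}\label{basic}
d_i(w+tu)\ge d_i(w)+t\,p_i(u)\qquad(u,w\in E,\ t>0).
\end{equation}

\section{Optimization with inequality constraints}\label{S3}

We treat maximization only; the version for minimization \cite[Theorem 2]{BL1} is
Theorem~\ref{main} for the functions $-f_i$. Optimality enters through the first lemma alone.

\begin{lemma}\label{direction}
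If $\hat x$ solves $(\mathcal P)$, then $\min_{i\in I}d_i(w)\le0$ for every $w\in E$.
\end{lemma}

\begin{proof}
Suppose that $d_i(w)>0$ for all $i\in I$. For $i\notin I$, the number $d_i(w)$ is finite and
$f_i(\hat x)>0$. So, for all small $t>0$, we have $\hat x+tw\in\Omega$ and
\begin{align*}
f_i(\hat x+tw)&>f_i(\hat x) &&(i\in I),\\
f_i(\hat x+tw)&>f_i(\hat x)+t\,(d_i(w)-1)>0 &&(i\notin I).
\end{align*}
Thus $\hat x+tw$ is feasible and gives $f_0$ a larger value than $\hat x$ does, a contradiction.
\end{proof}

The second lemma produces the multipliers. It is stated on a subspace for the sake of
Section~\ref{S4}.

\begin{lemma}\label{exp}
Let $V$ be a linear subspace of $E$ such that $\min_{i\in I}d_i(w)\le0$ for every $w\in V$. Then
there are numbers $\lambda^i\ge0$ $(i\in I)$, not all zero, such that
$\sum_{i\in I}\lambda^ip_i(u)\le0$ for every $u\in V$.
\end{lemma}

\begin{proof}
Put $\Phi(w)=\sum_{i\in I}e^{-d_i(w)}$ and $\mu=\inf_V\Phi$. At each point of $V$ one of the terms
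is at least $1$, so $\mu\ge1$. Choose $w_n\in V$ with $\Phi(w_n)\to\mu$. The terms of $\Phi(w_n)$
are positive and have a bounded sum, so after passing to a subsequence
\[
e^{-d_i(w_n)}\longrightarrow\lambda^i\ge0\quad(i\in I),\qquad\sum_{i\in I}\lambda^i=\mu\ge1.
\]
For $u\in V$ and $t>0$, inequality \eqref{basic} yields
\[
\sum_{i\in I}\lambda^i=\mu\le\Phi(w_n+tu)\le\sum_{i\in I}e^{-d_i(w_n)}e^{-tp_i(u)}
\xrightarrow[n\to\infty]{}\sum_{i\in I}\lambda^ie^{-tp_i(u)}.
\]
Hence $\sum_{i\in I}\lambda^i\,(1-e^{-tp_i(u)})/t\le0$, and it remains to let $t\to0^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{direction}, Lemma~\ref{exp} applies with $V=E$. Setting $\lambda^i=0$ for
$i\notin I$, we obtain (i), (ii) and (iii). If $v$ is as in the last assertion, then
$\lambda^0>0$, for otherwise (i) and (ii) would make the sum in (iii) positive at $u=v$. We then
divide all the multipliers by $\lambda^0$.
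\end{proof}

\begin{remark}
The topology of $E$ served only to ensure that, for each $w$, the point $\hat x+tw$ lies in
$\Omega$ for all small $t>0$. Theorem~\ref{main} therefore holds for any subset $\Omega$ of a real
vector space which has this property.
\end{remark}

\section{Optimization with inequality and equality constraints}\label{S4}

In this section $E$ and $W$ are Banach spaces, $h$ maps $\Omega$ into $W$, and the problem is
\[
(\mathcal H)\quad
\left\{\begin{array}{l}
\max f_0(x)\\
x\in\Omega\\
f_i(x)\ge0\quad(1\le i\le m)\\
h(x)=0.
\end{array}\right.
\]
The next statement is \cite[Theorem 3]{BL1}, except that the kernel of the differential of $h$ at
$\hat x$ is not required to be complemented.

\begin{theorem}\label{second}
Suppose that $\hat x$ solves $(\mathcal H)$ and that
\begin{itemize}
\item[(a)] $f_0,\dots,f_m$ are Lipschitz near $\hat x$;
\item[(b)] the Fr\'echet-differential $d_Fh$ exists near $\hat x$ and is continuous at $\hat x$,
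and $A=d_Fh(\hat x)$ has closed range.
\end{itemize}
Then one can find $\lambda^0,\dots,\lambda^m\ge0$ and $w^*\in W^*$ with
\begin{itemize}
\item[(i)] $(\lambda^0,\dots,\lambda^m,w^*)\ne(0,\dots,0,0)$;
\item[(ii)] $\lambda^if_i(\hat x)=0$ for $1\le i\le m$;
\item[(iii)] $\sum_{i=0}^m\lambda^iD^-_Mf_i(\hat x)(u)+\langle w^*,Au\rangle\le0$ for every
$u\in E$.
\end{itemize}
If $A$ is not onto, all the $\lambda^i$ may be taken equal to zero. If $A$ is onto, they may be
taken not all zero, and the choice $\lambda^0=1$ is then possible as soon as some $v\in\ker A$
satisfies $D^-_Mf_i(\hat x)(v)>0$ for every $i\ge1$ such that $f_i(\hat x)=0$.
\end{theorem}

\begin{proof}
Let $L$ be a common Lipschitz constant of the $f_i$ near $\hat x$. Then each $d_i$ is finite and
$L$-Lipschitz, so $|p_i(u)|\le L\|u\|$ and $f_i$ is $D^-_M$-differentiable at $\hat x$. If $A$ is
not onto, the Hahn-Banach theorem provides $w^*\ne0$ vanishing on its closed range, and we take all
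the $\lambda^i$ equal to zero.

Assume from now on that $A$ is onto. By the open mapping theorem, there is $c>0$ such that every
$y\in W$ can be written $y=Az$ with $\|z\|\le c\|y\|$. The following claim is the theorem of
Lyusternik \cite{Ly}; we include the classical proof by iteration (see also Graves \cite{Gr}).

\medskip
\noindent{\bf Claim.} Let $w\in\ker A$. For all small $t>0$ there is $x(t)\in\Omega$ such that
$h(x(t))=0$ and $x(t)=\hat x+tw+o(t)$.

\begin{proof}[Proof of the claim]
By (b) and the mean value inequality, there is a closed ball $B\subset\Omega$, with center $\hat x$
and radius $r>0$, such that
\begin{equation}\label{mv}
\|h(x')-h(x)-A(x'-x)\|\le\frac1{2c}\|x'-x\|\qquad(x,x'\in B).
\end{equation}
Put $x_0=\hat x+tw$ and $\delta=\|h(x_0)\|$. Since $h(\hat x)=0$ and $Aw=0$, we have $\delta=o(t)$,
so $t\|w\|+2c\delta\le r$ for small $t$. Define $x_{n+1}=x_n-z_n$, where $Az_n=h(x_n)$ and
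$\|z_n\|\le c\|h(x_n)\|$. By induction,
\[
\|x_n-x_0\|\le2c\delta(1-2^{-n}),\qquad\|h(x_n)\|\le2^{-n}\delta.
\]
Indeed, these bounds give $\|z_n\|\le2^{-n}c\delta$, hence the first bound for $n+1$. Thus $x_n$
and $x_{n+1}$ lie in $B$, and \eqref{mv} gives
$\|h(x_{n+1})\|\le\|z_n\|/(2c)\le2^{-n-1}\delta$. The sequence $(x_n)$ therefore converges to a
point $x(t)\in B$ with $h(x(t))=0$ and $\|x(t)-x_0\|\le2c\delta=o(t)$.
\end{proof}

By (a), we have $f_i(x(t))=f_i(\hat x+tw)+o(t)$, so that
\[
\liminf_{t\to0^+}\frac{f_i(x(t))-f_i(\hat x)}{t}=d_i(w)\qquad(0\le i\le m).
\]
The proof of Lemma~\ref{direction}, with $x(t)$ in place of $\hat x+tw$, now shows that
$\min_{i\in I}d_i(w)\le0$ for every $w\in\ker A$. Take the numbers $\lambda^i$ given by
Lemma~\ref{exp} for $V=\ker A$, and set $\lambda^i=0$ for $i\notin I$. They are not all zero, they
satisfy (ii), and $q=-\sum_i\lambda^ip_i$ is nonnegative on $\ker A$.

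The functional $q$ is sublinear. Indeed, each $p_i$ inherits positive homogeneity from $d_i$, and
two applications of \eqref{basic} give $d_i(w+u+u')-d_i(w)\ge p_i(u)+p_i(u')$ for all $w$, that is,
$p_i(u+u')\ge p_i(u)+p_i(u')$. By the Hahn-Banach theorem, the zero functional on $\ker A$ extends
to a linear functional $\ell\le q$ on $E$. The formula $\langle w^*,Au\rangle=\ell(u)$ then defines
a linear functional on $W$, of norm at most $cL\sum_i\lambda^i$, and (iii) is the inequality
$\ell\le q$. Finally, if $v$ is as in the last assertion, (iii) at $u=v$ forces $\lambda^0>0$, and
we divide the $\lambda^i$ and $w^*$ by $\lambda^0$.
\end{proof}

\begin{remark}
In \cite{BL1}, inequality (iii) is obtained separately on $\ker A$ and on a complement of $\ker A$.
For a superlinear functional this does not by itself give the inequality on the whole space, as
$\min(u_1,u_2)$ and the two axes of $\R^2$ show. Extending from $\ker A$ directly to $E$ avoids
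this step.
\end{remark}

\end{document}
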